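# Are resolvent expansions necessary? Risk bounds in nonidentified linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the risk bounds of Babii and Florens (2020) for Tikhonov regularization with an estimated, possibly noninjective operator. The errors in the estimator and in its residual solve two linear equations. When these are squared and added, the cross terms cancel. Under the original source and moment conditions, this gives the Hilbert space bound for every regularity index $\beta>0$. For $\beta>1$, under the original mixed-norm conditions, it also gives a slightly sharper uniform bound. The proof needs no resolvent expansion and no spectral calculus for the estimated operator. The same inequality shortens the proofs of the chi-squared and Gaussian limits for linear functionals in the i.i.d. functional linear IV regression, under the original conditions.

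**Keywords:** nonidentified linear models, Tikhonov regularization, estimated operator, nonparametric IV regression, functional linear IV regression.

**JEL Classifications:** C14, C26

## 1 Introduction

In many instrumental variable models, the parameter of interest solves a linear equation
$$K\varphi=r,$$
in which both $K$ and $r$ have to be estimated. If $K$ has a nontrivial null space, the equation determines only the component $\varphi_1$ of $\varphi$ orthogonal to that space. The main result of Babii and Florens (2020), henceforth BF, is a finite-sample bound on the risk of
$$\hat\varphi=(\alpha I+\hat K^*\hat K)^{-1}\hat K^*\hat r$$
as an estimator of $\varphi_1$. Their Theorem 3.1 gives the bound in the Hilbert space norm, and their Theorem 3.2 is its uniform counterpart.¹

BF expand the difference between the empirical and population resolvents and split the error into five terms. They bound each term by spectral calculus, and then bound all five again in the uniform norm. The second pass requires a uniform-norm estimate of the empirical resolvent, taken from Babii (2020).²

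Our first contribution is to replace both passes with one elementary inequality. We keep the residual $\hat s=\hat r-\hat K\hat\varphi$ as a second unknown. The deviations $x$ and $y$ of $\hat\varphi$ and $\hat s$ from their population counterparts then solve two equations, with left sides $\alpha x-\hat K^*y$ and $\hat Kx+y$. Expanding the squares shows that, for any $\hat K$,
$$\alpha\|x\|^2+\|y\|^2\le \alpha^{-1}\|\alpha x-\hat K^*y\|^2+\|\hat Kx+y\|^2 .$$
The resulting bound on $x$ gives the Hilbert space theorem, and the bound on $y$ gives the uniform theorem.

The algebra is known in numerical analysis. The two-equation form is the augmented system of damped least squares, see Saunders (1995). The cancellation is the one behind the a posteriori error equality of Anjam and Pauly (2014, Theorem 3.4) for elliptic equations. Our observation is that it proves both risk bounds once the population solution is viewed as an approximate solution of the sample problem.

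Our second contribution is to show that the bound on the residual also removes the long decompositions from BF's Theorems 5.1 and 5.2 on linear functionals.

Section 2 describes the model. Section 3 states the inequality and the risk bounds. Section 4 treats linear functionals, and Section 5 concludes. The proofs are in Appendix A.1 and use no result of BF.

¹ Theorem numbers and comparisons refer to the version of April 20, 2020. The 2018 version also covers other regularization schemes, which we do not consider. We have not compared our proofs with the 2025 revision for *Econometric Theory*.

² For earlier rates, see Darolles, Fan, Florens, and Renault (2011) and Florens, Johannes, and Van Bellegem (2011). Resolvent differences are also used for deterministic operator errors, see Hämarik, Kangro, Kindermann, and Raik (2018). Bennett et al. (2023) control strong and weak errors together, without identification, for a different, adversarial Tikhonov estimator.

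## 2 Identification

Let $K:\mathcal E\to\mathcal H$ be a bounded linear operator between real Hilbert spaces, and let $K\varphi=r$. Write
$$\varphi=\varphi_1+\varphi_0,\qquad \varphi_1\in\mathcal N(K)^\perp,\quad \varphi_0\in\mathcal N(K),$$
where $\mathcal N(K)$ is the null space of $K$. All solutions share the component $\varphi_1$, which BF call the best approximation. Completeness means that $\mathcal N(K)=\{0\}$. We assume neither completeness nor compactness.

**Example 2.1** (Nonparametric IV regression). *Let $Y=\varphi(Z)+U$ with $\mathbb E[U|W]=0$, where $(Z,W)$ has a square-integrable density $f_{ZW}$ on $[0,1]^{p+q}$. One can take $(K\phi)(w)=\int\phi(z)f_{ZW}(z,w)\,dz$ and $r(w)=\mathbb E[Y|W=w]f_W(w)$.*

**Example 2.2** (Functional linear IV regression). *Let $Y=\langle Z,\varphi\rangle+U$ with $\mathbb E[UW]=0$, where $Z$ and $W$ take values in separable spaces $\mathcal E$ and $\mathcal H$. Here $K\phi=\mathbb E[\langle Z,\phi\rangle W]$ and $r=\mathbb E[YW]$. Both are estimated by sample means.*

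## 3 Nonasymptotic risk bounds

### 3.1 Tikhonov-regularized estimator

Let $\hat r$ be a random element of $\mathcal H$, and let $\hat K:\mathcal E\to\mathcal H$ be a random bounded operator with adjoint $\hat K^*$. For a deterministic $\alpha=\alpha_n>0$, the estimator $\hat\varphi$ minimizes $\|\hat r-\hat K\phi\|^2+\alpha\|\phi\|^2$. Its first-order condition is
$$\alpha\hat\varphi=\hat K^*\hat s,\qquad \hat s=\hat r-\hat K\hat\varphi. \tag{1}$$

As usual, we compare it with the regularized population solution, see Engl, Hanke, and Neubauer (1996). Put
$$T=K^*K,\qquad B=\alpha(\alpha I+T)^{-1},\qquad b=B\varphi_1,\qquad \varphi_\alpha=\varphi_1-b .$$
Thus $b$ is the regularization bias. Since $\alpha b+Tb=\alpha\varphi_1$, the population version of (1) is
$$\alpha\varphi_\alpha=K^*s,\qquad s=r-K\varphi_\alpha=Kb. \tag{2}$$

The following inequality holds for every realization of the data and needs no regularity assumption.

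**Lemma 3.1.** *For every $\alpha>0$,*
$$\left(\alpha\|\hat\varphi-\varphi_\alpha\|^2+\|\hat s-s\|^2\right)^{1/2}\le\|\hat r-\hat K\varphi_1\|+\|\hat K-K\|\,\langle b,\varphi_1\rangle^{1/2}.$$

### 3.2 Hilbert space risk bounds

We work under the assumptions of BF.

**Assumption 3.1.** *For some $\beta,C>0$, the pair $(\varphi,K)$ lies in*
$$\mathcal F=\left\{(\varphi,K):\ \varphi_1=T^{\beta/2}\psi,\quad \|\psi\|^2\vee\|\varphi_0\|\vee\|K\|\le C\right\}.$$

**Assumption 3.2.** *With constants common to all models in $\mathcal F$,*
$$\text{(i) }\ \mathbb E\|\hat r-\hat K\varphi\|^2\le C_1\delta_{1n},\qquad \text{(ii) }\ \mathbb E\|\hat K\varphi_0\|^2\le C_2\delta_{2n},\qquad \text{(iii) }\ \mathbb E\|\hat K-K\|^2\le C_3\rho_{1n}.$$

BF print (ii) without the square, but use the square in their proofs and applications. Remark A.1 shows that both risk bounds also hold under the printed condition. Throughout, $\lesssim$ hides a factor that depends only on the constants in the hypotheses.

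**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, for all $n$ and all $\alpha>0$,*
$$\sup_{(\varphi,K)\in\mathcal F}\mathbb E\|\hat\varphi-\varphi_1\|^2\lesssim\frac{\delta_{1n}+\delta_{2n}+\rho_{1n}\alpha^{\beta\wedge1}}{\alpha}+\alpha^{\beta\wedge2}.$$

This is BF's Theorem 3.1. The lemma explains its two exponents: $\alpha^{\beta\wedge2}$ bounds $\|b\|^2$, while $\alpha^{\beta\wedge1}$ bounds $\langle b,\varphi_1\rangle$.

### 3.3 Uniform risk bounds

Let $D\subset\mathbf R^d$ be compact, and let $C(D)$ be embedded in $\mathcal E$, with $\|f\|\le\kappa\|f\|_\infty$. For an operator $A:\mathcal H\to C(D)$, put $\|A\|_{2,\infty}=\sup_{\|w\|\le1}\|Aw\|_\infty$.³

**Assumption 3.3.** *The operators $K^*$ and $\hat K^*$ map into $C(D)$. For all models in $\mathcal F$,*
$$\|K^*\|_{2,\infty}\le C_4,\qquad \mathbb E\|\hat K^*-K^*\|_{2,\infty}^2\le C_4\rho_{2n}.$$

**Theorem 3.2.** *Under Assumptions 3.1–3.3 with $\beta>1$ and $\rho_{2n}=O(1)$, and for $\alpha=O(1)$,*
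$$\sup_{(\varphi,K)\in\mathcal F}\mathbb E\|\hat\varphi-\varphi_1\|_\infty\lesssim\frac{\delta_{1n}^{1/2}+\delta_{2n}^{1/2}}{\alpha}+\left(\frac{\rho_{1n}\wedge\rho_{2n}}{\alpha}\right)^{1/2}+\rho_{2n}^{1/2}+\alpha^{\frac{\beta-1}{2}\wedge1}.$$

In place of the two middle terms, BF's Theorem 3.2 has
$$\rho_{1n}^{1/2}\alpha^{(\frac\beta2\wedge1)-1}+(\rho_{2n}/\alpha)^{1/2}.$$
Both of our middle terms are $O((\rho_{2n}/\alpha)^{1/2})$, so their theorem follows. Moreover, the first of their two terms can be dropped.

³ This is the norm used in BF's proofs and defined in their 2018 version. The 2020 text misprints the constraint with a uniform norm.

### 3.4 Applications

In Example 2.2, suppose that the data are i.i.d. and that $\mathbb E[(U^2+\|Z\|^2)\|W\|^2]\le C$. The three quantities in Assumption 3.2 are centered sample means, the third in the space of Hilbert–Schmidt operators. Hence $\delta_{1n}=\delta_{2n}=\rho_{1n}=1/n$, and the bound of Theorem 3.1 is of order $(n\alpha)^{-1}+\alpha^{\beta\wedge2}$ for bounded $\alpha$.

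In Example 2.1, BF use kernel estimators with bandwidth $h_n$. The variance parts of their rates $\rho_{1n}$ and $\rho_{2n}$ are $v_n=(nh_n^{p+q})^{-1}$ and $v_n\log h_n^{-1}$. Whenever those rates apply, Theorem 3.2 replaces their term $(v_n\log h_n^{-1}/\alpha)^{1/2}$ with $(v_n/\alpha)^{1/2}+(v_n\log h_n^{-1})^{1/2}$.

## 4 Linear functionals

This section gives a further use of Lemma 3.1 and is not needed for the risk bounds. We consider Example 2.2.

**Assumption 4.1.** *(i) The observations are i.i.d. copies of $X=(Y,Z,W)$, whose distribution is fixed and satisfies $\mathbb E[(U^2+\|Z\|^2)\|W\|^2]<\infty$; (ii) $n\alpha^{1+(\beta\wedge1)}\to0$.*

Put $V=Y-\langle Z,\varphi_1\rangle$, and let $P$ be the orthogonal projection on $\mathcal N(K^*)$. For $\mu_0\in\mathcal N(K)$, define the kernel
$$k(X,X')=\tfrac12\langle PW,PW'\rangle\left\{V\langle Z',\mu_0\rangle+V'\langle Z,\mu_0\rangle\right\}.$$
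Let $(\lambda_j)$ be the eigenvalues of $f\mapsto\mathbb E[k(\cdot,X)f(X)]$ on $L_2(X)$.

**Theorem 4.1.** *Under Assumptions 3.1 and 4.1, if $n\alpha\to\infty$, then for every $\mu_0\in\mathcal N(K)$,*
$$n\alpha\langle\hat\varphi-\varphi_1,\mu_0\rangle\xrightarrow{d}\mathbb E\left[\|PW\|^2V\langle Z,\mu_0\rangle\right]+\sum_j\lambda_j(\chi_j^2-1),$$
*where the $\chi_j^2$ are squares of independent standard normal variables. The limit is zero if $PW=0$ almost surely.*

This is BF's Theorem 5.1 with one correction. Their statement has $\|W\|^2$ in the constant, whereas their proof, like ours, gives $\|PW\|^2$.

Next, let $\mu_1=T^\gamma v$ with $\gamma>0$ and $v\in\mathcal E$. Put
$$g_n=(\alpha I+T)^{-1}\mu_1,\qquad \eta_n=V\langle W,Kg_n\rangle,\qquad \sigma_n^2=\mathbb E\eta_n^2,\qquad \pi_n=\sqrt n/\sigma_n .$$

**Assumption 4.2.** *(i) $\sigma_n>0$, and $\sigma_n^{-2}\mathbb E[\eta_n^2\mathbf 1\{|\eta_n|\ge\epsilon\sqrt n\sigma_n\}]\to0$ for every $\epsilon>0$; (ii) $\pi_n\alpha^{(\gamma+\beta/2)\wedge1}\to0$ and $\pi_n\alpha^{\gamma\wedge\frac12}/(n\alpha)\to0$.*

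**Theorem 4.2.** *Under Assumptions 3.1, 4.1, and 4.2,*
$$\pi_n\langle\hat\varphi-\varphi_1,\mu_1\rangle\xrightarrow{d}N(0,1).$$

This is BF's Theorem 5.2. Their proof splits the error into nine terms. Ours has a leading term, the bias, and one remainder.

## 5 Conclusion

Keeping the residual alongside the Tikhonov estimator reduces the treatment of the estimated operator to the expansion of two squares. The source condition then enters through a single scalar inequality for the population operator. Under the assumptions of BF, these two facts give both risk bounds and control the remainders in the limit theorems for linear functionals.

## APPENDIX

### A.1 Proofs

Write
$$\Delta=\hat K-K,\qquad u=\hat r-\hat K\varphi_1,\qquad x=\hat\varphi-\varphi_\alpha,\qquad y=\hat s-s,$$
and put $N=(\alpha\|x\|^2+\|y\|^2)^{1/2}$. Note that $\hat\varphi-\varphi_1=x-b$.

**Proof of Lemma 3.1.** Subtracting (2) from (1) gives
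$$\alpha x-\hat K^*y=\Delta^*s,\qquad \hat Kx+y=u+\Delta b. \tag{A.1}$$
Take squared norms, divide the first equation by $\alpha$, and add. The cross terms $-2\langle x,\hat K^*y\rangle$ and $2\langle\hat Kx,y\rangle$ cancel, leaving
$$N^2+\|\hat Kx\|^2+\alpha^{-1}\|\hat K^*y\|^2=\|u+\Delta b\|^2+\alpha^{-1}\|\Delta^*s\|^2.$$
By the triangle inequality in $\mathcal H\times\mathcal E$,
$$N\le\|u\|+\|\Delta\|\left(\|b\|^2+\alpha^{-1}\|s\|^2\right)^{1/2}.$$
Finally, the inner product of $b+\alpha^{-1}Tb=\varphi_1$ with $b$ gives
$$\|b\|^2+\alpha^{-1}\|s\|^2=\langle b,\varphi_1\rangle, \tag{A.2}$$
which proves the lemma. ∎

**Proof of Theorem 3.1.** Let $t>0$ and $\theta=t\wedge1$. For $\lambda\ge0$ we have $\alpha^{1-\theta}\lambda^\theta\le\alpha+\lambda$, and hence $\alpha\lambda^t/(\alpha+\lambda)\le\lambda^{t-\theta}\alpha^\theta$. The spectrum of $T$ lies in $[0,C^2]$, so we obtain the standard estimate
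$$\|BT^t\|\le C^{2(t-\theta)}\alpha^{t\wedge1}. \tag{A.3}$$
Taking $t=\beta/2$ and $t=\beta$,
$$\|b\|^2=\|BT^{\beta/2}\psi\|^2\lesssim\alpha^{\beta\wedge2},\qquad \langle b,\varphi_1\rangle=\langle BT^\beta\psi,\psi\rangle\lesssim\alpha^{\beta\wedge1}. \tag{A.4}$$
Since $u=(\hat r-\hat K\varphi)+\hat K\varphi_0$, Lemma 3.1 and Assumption 3.2 give
$$\mathbb EN^2\lesssim\delta_{1n}+\delta_{2n}+\rho_{1n}\alpha^{\beta\wedge1}. \tag{A.5}$$
The theorem follows from $\|\hat\varphi-\varphi_1\|^2\le2N^2/\alpha+2\|b\|^2$. ∎

**Proof of Theorem 3.2.** By the first equation in (A.1) and $\|y\|\le N$,
$$\alpha\|x\|_\infty\le\|\hat K^*\|_{2,\infty}N+\|\Delta^*\|_{2,\infty}\|s\|.$$
Here $\mathbb E\|\hat K^*\|_{2,\infty}^2\lesssim1$ by Assumption 3.3, and $\|s\|\lesssim\alpha$ by (A.2) and (A.4). Since $\|\Delta\|=\|\Delta^*\|\le\kappa\|\Delta^*\|_{2,\infty}$, the bound (A.5) holds with $\rho_{1n}\wedge\rho_{2n}$ in place of $\rho_{1n}$. The Cauchy–Schwarz inequality now gives
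$$\alpha\,\mathbb E\|x\|_\infty\lesssim\left(\delta_{1n}+\delta_{2n}+(\rho_{1n}\wedge\rho_{2n})\alpha\right)^{1/2}+\rho_{2n}^{1/2}\alpha .$$

For the bias, the polar decomposition $K=JT^{1/2}$ gives $T^{1/2}=K^*J$ with $\|J\|\le1$. Thus $b=K^*JBT^{(\beta-1)/2}\psi$, and (A.3) yields
$$\|b\|_\infty\le C_4\|BT^{(\beta-1)/2}\psi\|\lesssim\alpha^{\frac{\beta-1}{2}\wedge1}.$$
Adding the bounds on $x$ and $b$ proves the theorem. ∎

**Remark A.1** (Assumption 3.2 (ii) as printed in BF). Suppose that (ii) is replaced by $\mathbb E\|\hat K\varphi_0\|\le C_2\delta_{2n}$. By linearity, $\hat\varphi=\tilde\varphi+z$, where $\tilde\varphi$ and $z$ are the Tikhonov estimators with right sides $\hat r-\hat K\varphi_0$ and $\hat K\varphi_0$. The proofs above apply to $\tilde\varphi$ with $u=\hat r-\hat K\varphi$, and then do not use (ii).

Comparing the criterion minimized by $z$ with its values at $0$ and at $\varphi_0$ gives
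$$M:=\alpha\|z\|^2+\|\hat K(\varphi_0-z)\|^2\le\min\left\{\|\hat K\varphi_0\|^2,\ \alpha\|\varphi_0\|^2\right\}\le C\alpha^{1/2}\|\hat K\varphi_0\|.$$
For bounded $\alpha$, it follows that $\mathbb EM\lesssim\delta_{2n}$. We also have $\|z\|^2\le M/\alpha$ and, by the first-order condition for $z$, $\|z\|_\infty\le\|\hat K^*\|_{2,\infty}M^{1/2}/\alpha$. Hence both bounds persist. For $\alpha>1$ in Theorem 3.1, use $\|z\|^2\le C^2\le C^2\alpha^{\beta\wedge2}$ instead.

**Preliminaries for Section 4.** Put $e=\hat\varphi-\varphi_1$. Both $u=n^{-1}\sum_iV_iW_i$ and $\Delta$ are centered sample means, so $\|u\|+\|\Delta\|=O_P(n^{-1/2})$ under Assumption 4.1 (i). By (A.2), (A.4), and Assumption 4.1 (ii), we have $\alpha\|b\|^2+\|s\|^2=o(1/n)$. Lemma 3.1 therefore gives
$$\sqrt\alpha\,\|e\|+\|\hat s\|=O_P(n^{-1/2}). \tag{A.6}$$
We use (1) in the form
$$\alpha\hat\varphi=K^*\hat s+\Delta^*\hat s,\qquad \hat s=u-Ke-\Delta e. \tag{A.7}$$

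**Proof of Theorem 4.1.** Put $\xi_n=\sqrt n\,\hat s$ and $\zeta_n=\sqrt n\,\hat K\mu_0=\sqrt n\,\Delta\mu_0$. Both are $O_P(1)$ in norm. By (1) and $\varphi_1\perp\mu_0$,
$$n\alpha\langle e,\mu_0\rangle=\langle\xi_n,\zeta_n\rangle .$$
Since $n\alpha\to\infty$, (A.6) gives $\|e\|=o_P(1)$. Also $PK=0$, and $n\alpha^2\to0$ by Assumption 4.1 (ii). The two equations in (A.7) then give, in norm,
$$K^*\xi_n=o_P(1),\qquad P\xi_n=\sqrt n\,Pu+o_P(1).$$

Let $(f_j)$ be dense in $\mathcal E$, let $Q_m$ be the orthogonal projection on the span of $Kf_1,\dots,Kf_m$, and put $R_m=I-P-Q_m$. Then $R_m\to0$ strongly, and
$$\langle\xi_n,\zeta_n\rangle=\langle P\xi_n,\zeta_n\rangle+\langle Q_m\xi_n,\zeta_n\rangle+\langle\xi_n,R_m\zeta_n\rangle .$$
For fixed $m$, we have $Q_m\xi_n=o_P(1)$, because $\langle\xi_n,Kf_j\rangle=o_P(1)$ for each $j$. Moreover,
$$\mathbb E\|R_m\zeta_n\|^2=\mathbb E\left[\langle Z,\mu_0\rangle^2\|R_mW\|^2\right]$$
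does not depend on $n$ and tends to zero as $m\to\infty$ by dominated convergence. Letting $n\to\infty$ and then $m\to\infty$, we obtain
$$\langle\xi_n,\zeta_n\rangle=\langle\sqrt n\,Pu,\zeta_n\rangle+o_P(1)=\frac1n\sum_{i,j=1}^nk(X_i,X_j)+o_P(1).$$

Assumption 4.1 (i) gives $\mathbb E|k(X_1,X_1)|<\infty$ and $\mathbb Ek(X_1,X_2)^2<\infty$. By the law of large numbers, the diagonal terms converge to $\mathbb Ek(X,X)$, which is the stated constant. The kernel is degenerate, meaning that $\mathbb E[k(X_1,X_2)|X_1]=0$, because $\mathbb E[VW]=\mathbb E[\langle Z,\mu_0\rangle W]=0$. For any symmetric, square-integrable, degenerate kernel, the classical limit theorem for U-statistics (Gregory, 1977) states that
$$\frac1n\sum_{i\ne j}k(X_i,X_j)\xrightarrow{d}\sum_j\lambda_j(\chi_j^2-1).$$
Slutsky's theorem completes the proof. ∎

**Proof of Theorem 4.2.** Substituting the second equation of (A.7) into the term $K^*\hat s$ of the first gives
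$$(\alpha I+T)e=K^*u-\alpha\varphi_1+\Delta^*\hat s-K^*\Delta e .$$
Taking the inner product with $g_n$,
$$\langle e,\mu_1\rangle=\langle u,Kg_n\rangle-\langle b,\mu_1\rangle+\left\{\langle\hat s,\Delta g_n\rangle-\langle\Delta e,Kg_n\rangle\right\}.$$
The first term is the mean of $n$ independent copies of the centered variable $\eta_n$. Hence $\pi_n\langle u,Kg_n\rangle\xrightarrow{d}N(0,1)$ by Assumption 4.2 (i) and the Lindeberg–Feller theorem.

By (A.3), the second term is $O(\alpha^{(\gamma+\beta/2)\wedge1})$, and
$$\alpha\|g_n\|^2+\|Kg_n\|^2=\langle g_n,\mu_1\rangle=\alpha^{-1}\langle BT^{2\gamma}v,v\rangle=O\left(\alpha^{(2\gamma\wedge1)-1}\right).$$
Together with (A.6), this bounds the term in braces in absolute value by
$$\alpha^{-1/2}\|\Delta\|\left(\|\hat s\|+\sqrt\alpha\,\|e\|\right)\langle g_n,\mu_1\rangle^{1/2}=O_P\left(\frac{\alpha^{\gamma\wedge\frac12}}{n\alpha}\right).$$
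The bias and this remainder are both $o_P(\pi_n^{-1})$ by Assumption 4.2 (ii). ∎
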